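# Bellman Multiplier Stability Beyond the Resolvent: A Horizon Dichotomy at Doeblin's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which kinds of transition noise keep the multiplier of the Bellman constraint stable at long horizons. A noise model is any family of next-state laws on a general state space, and an MDP may assign these laws to state–action pairs in any way. With $H=(1-\gamma)^{-1}$, the Bellman resolvent shows that the normalized multiplier is $O(H)$-Lipschitz in the logarithm of the policy. We prove that the worst-case constant is $O(\log H)$ if the noise model satisfies Doeblin's condition (D), and $\Theta(\sqrt H)$ otherwise. Condition (D) holds whenever transition densities are bounded, and it implies no mixing. Quantitatively, if one transition can carry at most $M$ messages with error $\delta$, the constant is $O(M\delta^{-1/2}\log(e+\delta H))$, which is sharp in all three parameters. The same condition decides the complexity of policy optimization with smooth nonlinear policies and nonsmooth nonconvex regularizers. Under (D), squared KKT accuracy $\varepsilon$ takes $\widetilde O(\varepsilon^{-2}\log^4H)$ episodes, with no model or critic. Without (D), every algorithm needs $H^{\Omega(1)}$ episodes. We also obtain a global optimality certificate from relative Bellman residuals. For time-varying dynamics, we determine the stability constant of every noise model up to one logarithmic factor.

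## 1 Introduction

Primal–dual methods for reinforcement learning impose the Bellman equation as a constraint. Their analysis depends on how far its multiplier moves when the policy moves. Peng [1] isolates this estimate for nonconvex ADMM, derives it from the resolvent $(I-\gamma P_\pi)^{-1}$, and proposes invertibility of the discounted operator as a general source of stability. The price is polynomial dependence on $H=(1-\gamma)^{-1}$. In the five-state experiments of [1], at $\gamma=0.85$, the sufficient penalty is already about $9\times10^4$. Since the multiplier is the occupancy measure, the same price appears throughout trust-region and policy-gradient theory.

The question is when this price is real. The classical ways to avoid it require fast mixing or few states. Neither covers a system as simple as $s'=F(s,a)+\xi$ with bounded $F$ and uniform noise $\xi$. It has a continuum of states, and passages between its wells can be arbitrarily slow.

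We give a necessary and sufficient condition on the noise. It is Doeblin's condition (D), the classical criterion for quasi-compactness of a Markov operator [15,16]. It makes $I-P_\pi$ invertible modulo compact operators, while allowing the resolvent norm to be as large as $H$ even modulo constants.

The mechanism has three steps. First, a kernel that cannot transmit $M+1$ messages forces the next-step value distributions to straddle one of $M$ fixed levels. Second, a convex potential with curvature inversely proportional to the distance from these levels has only logarithmic slope. Third, the Jensen gaps of this potential telescope and control the mean absolute advantage.

We make five contributions. First, we prove a sharp logarithmic bound on the advantage operator (Theorem 4.1 and Proposition 4.4). Second, we show that every noise model has stability constant $O(\log H)$ or $\Theta(\sqrt H)$ (Theorem 4.3). Third, we show that KKT points can be found in a number of episodes polylogarithmic in $H$ if and only if (D) holds (Corollary 5.4). Fourth, we convert relative Bellman residuals into global performance with a logarithmic loss (Theorem 6.1). Fifth, we treat time-varying dynamics and invariant laws (Section 7).

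## 2 Related Work

**Policy optimization and the horizon.** Occupancy and smoothness bounds polynomial in $H$ are standard [1–5] and remain in use for general state spaces [6]. The total-variance argument [7] gives the universal $O(\sqrt H)$ bound below. Nearly horizon-free learning is known for tabular and linear MDPs [8–10]. Those results find globally optimal policies within a finite-dimensional model. Our complexity results concern stationarity and need no such model.

**Markov chain perturbation.** Bounds on general state spaces scale with an ergodicity constant [11,12]. For relative perturbations of finite chains, O'Cinneide [13] obtains a constant proportional to the number of states, and Thiede, Van Koten and Weare [14] give sharp entrywise sensitivities. We allow arbitrarily many states and pay only the logarithm of the mixing time.

**Finite and noisy memory.** Sensitivity to a small action bias is the coin problem, studied for finite automata by Hellman and Cover [17] and for bounded-width branching programs by Brody and Verbin [18] and Steinberger [19]. Lemma F.1 and the read-once amplifier in Appendix F are versions of results in [18,19]. What we add there is the reduction from unbounded noisy memory. The idea that noise leaves an effectively finite memory appears in analog computation [20–22], including under Doeblin's condition [21].

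**Borrowed tools.** We use the smoothing kernels of Polyak and Tsybakov [23], the standard proximal descent argument [24], hidden paths with a clock for local search [25,26], and componentwise backward error [27].

**Table 1.** Sensitivity of the state distribution to relative perturbations, translated into our normalization.

| Ref. | States | Structural assumption | Constant |
|---|---|---|---|
| [1,3] | finite | discounting | $O(H)$ |
| via [7] | general | discounting | $O(\sqrt H)$ |
| [11] | general | uniform ergodicity | $O(t_{\rm mix})$ |
| [13] | $S$ states | irreducibility | $O(S)$ |
| [19] | $w$ per step | time-varying | $O(\log^{w-2}H)$ |
| **Theorem 4.3** | general | condition (D), which is necessary | $O(\log H)$ |
| **Theorem 7.1** | general | condition (D), time-varying | $O(\log^{M_0-1}H)$ |

## 3 Problem Formulation and Algorithm

The state space $\mathcal S$ is standard Borel, the action set is finite, and $|r(s,a)|\le1$. All maps are measurable. Policies are stationary except in Section 7.1. For an initial law $\mu$, define
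$$
d^\pi_\mu=(1-\gamma)\sum_{t\ge0}\gamma^t\mu P_\pi^t,\qquad J(\pi)=d_\mu^\pi(r_\pi)\in[-1,1].
$$
We usually omit $\mu$. The norm $\|\cdot\|_1$ is the total mass of the absolute value of a signed measure. Policies are compared by
$$
\Delta(\pi,\pi')=\sup_{s,a}\left|\log\frac{\pi'(a\mid s)}{\pi(a\mid s)}\right|,\qquad 0/0=1.
$$
We study the nonlinear-policy problem of [1] with normalized return:
$$
\min_{\theta\in\mathbb R^p,\;V}\ \psi(\theta)-(1-\gamma)\mu(V)\quad\text{subject to}\quad (I-\gamma P_{\pi_\theta})V=r_{\pi_\theta}.\tag{1}
$$
The regularizer $\psi$ is proper, lower semicontinuous and bounded below. Feasibility forces $V=V^{\pi_\theta}$, and stationarity in $V$ forces the multiplier to be $d^{\pi_\theta}$.

**Definition 3.1 (Squared KKT residual).** With $\partial$ the limiting subdifferential,
$$
G(\theta)=\operatorname{dist}^2\big(\nabla J(\theta),\partial\psi(\theta)\big).
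$$
This is the residual of [1] at $(\theta,V^{\pi_\theta},d^{\pi_\theta})$, where its other two components vanish.

### 3.1 Noise models and codes

A *noise model* $\mathcal N$ is a nonempty family of probability laws on $\mathcal S$. An *$\mathcal N$-MDP* has $P(\cdot\mid s,a)\in\mathcal N$ for all $(s,a)$.

**Definition 3.2 (Condition (D) and code size).** The model satisfies (D) if there are a probability law $\nu$ and $\epsilon_0\in(0,1)$ such that
$$
\nu(B)\le\epsilon_0\quad\Longrightarrow\quad Q(B)\le1-\epsilon_0\ \text{ for all }Q\in\mathcal N.
$$
For $0<\delta<1$, the code size $M_{\mathcal N}(\delta)$ is the supremum of all $n$ for which there are $Q_1,\dots,Q_n\in\mathcal N$ and disjoint sets $B_1,\dots,B_n$ with $Q_i(B_i)\ge1-\delta$.

**Lemma 3.3 (Coding form of (D)).** *Condition (D) holds if and only if $M_{\mathcal N}(\delta)<\infty$ for some $\delta>0$.*

Condition (D) is much weaker than Doeblin minorization, and it permits several closed classes. If $Q\le C\rho$ for a probability law $\rho$ and all $Q\in\mathcal N$, then $M_{\mathcal N}(1/2)\le2C$. The reset assumption of [1] implies this with $C=1/\rho_{\min}$. For $s'=F(s,a)+\xi$, with $F\in[-R,R]^D$ and $\xi$ uniform on $[-\sigma,\sigma]^D$, it holds with $C=(1+R/\sigma)^D$. No continuity of $F$ is needed.

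Our upper bounds also allow the noise to act over several steps.

**Assumption 3.4 (Code bound).** For every policy $\pi$, the rows of $P_\pi^m$ have code size at most $M$ at error $\delta$. Put
$$
\tau=m/\delta,\qquad \kappa=18M\sqrt\tau\,\log(e+H/\tau).
$$

By Lemma A.1, every $\mathcal N$-MDP satisfies this with $m=1$ and $M=M_{\mathcal N}(\delta)$.

### 3.2 Proximal method with tilted episodes

**Assumption 3.5 (Policy class).** Each $\log\pi_\theta(a\mid s)$ is $C^2$ on $\mathbb R^p$, with gradient norm at most $C_1$ and Hessian norm at most $C_2$. The initial point satisfies $\psi(\theta^0)-\inf\psi+2\le F_0$. Put $L=3C_1^2\kappa^2+C_2\kappa$.

An *episode* starts from $\mu$ and ends with probability $1-\gamma$ after each action. It is one cycle of the reset chain in [1], and its last reward has mean $J(\pi)$.

Let $z=\nabla\log\pi_\theta(a\mid s)$. For $u\in\mathbb R^p$, let $h_u(s,a)$ be $\|z\|\operatorname{sign}\langle u,z\rangle/(2C_1)$ minus its mean under $\pi_\theta(\cdot\mid s)$. Thus $|h_u|\le1$. For batch size $n$, set
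$$
q=2+\lceil\log_4n\rceil,\qquad W(x)=\sum_{j<q}(2j+1)\mathsf L_j'(0)\mathsf L_j(x),
$$
where $\mathsf L_j$ are the Legendre polynomials. Let $c_0$ be the mean absolute value of a standard normal variable.

**Algorithm 1.** For $k=0,\dots,T-1$:

1. For each of $n$ episodes, draw $u\sim N(0,I_p)$ and $\xi$ uniform on $[-1,1]$. Run the policy $\pi_{\theta^k}\cdot(1+\xi h_u/(2\kappa))$ and record its last reward $R$.
2. Let $\widehat g_k$ be the batch average of $(4\kappa C_1/c_0)\,uW(\xi)R$.
3. Choose $\theta^{k+1}\in\arg\min_\theta\{\psi(\theta)-\langle\widehat g_k,\theta\rangle+L\|\theta-\theta^k\|^2\}$.

Return $\widehat\theta$ uniformly from $\theta^1,\dots,\theta^T$.

## 4 Value Variation and Multiplier Stability

Fix $\pi$. For a bounded reward $f$, let $V_f$ and $A_f$ be its unnormalized value and advantage functions. Define
$$
\|f\|_\pi=\sup_\mu\ \mathbb E_{s\sim d_\mu^\pi,\,a\sim\pi}|f(s,a)|.
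$$
Starting from $s$, let $Y_j$ equal $V_f(s_j)$ times an independent Bernoulli$(\gamma^j)$ variable. Put
$$
y_j(s)=\mathbb E_sY_j,\qquad \sigma_f(s)=\mathbb E_s|Y_1-y_1(s)|.
$$

**Theorem 4.1 (Logarithmic variation bound).** *Under Assumption 3.4,*
$$
\|\sigma_f\|_\pi\le\kappa\|f\|_\pi,\qquad \|A_f\|_\pi\le\kappa\|f\|_\pi.
$$
*Without the assumption, both bounds hold with $4\sqrt H$ in place of $\kappa$.*

Individual advantages can still be of order $H$.

**Corollary 4.2 (Multiplier control).** *Under Assumption 3.4, the following hold for every initial law.*

*(a) $\|d^{\pi'}-d^\pi\|_1\le\kappa\,\Delta(\pi,\pi')$.*

*(b) If $|h|\le1$ and $\sum_a\pi(a\mid s)h(s,a)=0$, then $J(\pi(1+th))=\sum_{j\ge0}a_jt^j$ for $|t|<1/\kappa$. Here $|a_j|\le\kappa^j$ and $a_1=\mathbb E_{d^\pi,\pi}[hA_r]$.*

*(c) If another transition kernel satisfies $|\widetilde P-P|\le\varepsilon P$ as measures, its multiplier satisfies $\|\widetilde d^\pi-d^\pi\|_1\le3\kappa\varepsilon$.*

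Let $\kappa_{\mathcal N}(H)$ be the supremum of $\|d^{\pi'}-d^\pi\|_1/\Delta(\pi,\pi')$ over all $\mathcal N$-MDPs with horizon $H$, all initial laws and all distinct policies.

**Theorem 4.3 (Horizon dichotomy).** *If $\mathcal N$ satisfies (D), then $\kappa_{\mathcal N}(H)=O(\log H)$. Otherwise,*
$$
\sqrt H/6\le\kappa_{\mathcal N}(H)\le4\sqrt H\qquad\text{for all }H\ge2.
$$

**Proposition 4.4 (Sharpness).** *For $M\ge3$ and $0<\delta\le1/4$, there is a noise model with $M_{\mathcal N}(\delta)\le M$ and*
$$
\kappa_{\mathcal N}(H)\ge\frac{M\log(e+\delta H)}{100\sqrt\delta}\qquad\text{whenever }\delta H\ge M^4.
$$
*Among MDPs with $P\le5\rho$ for some probability law $\rho$, the constant can be $\Omega(\log H/\log\log H)$.*

**Remark 4.5 (Relative geometry is needed).** Suppose an action taken with probability $x$ leaves the initial state forever. That state has multiplier $1/(1+\gamma Hx)$. Sensitivity to additive policy changes is therefore of order $H$ even with two states.

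## 5 KKT Convergence and Complexity

**Lemma 5.1 (Smoothness).** *Under Assumptions 3.4 and 3.5, $\nabla J$ is $L$-Lipschitz.*

**Theorem 5.2 (Finite-time squared-KKT complexity).** *Under the same assumptions,*
$$
\mathbb E\,G(\widehat\theta)\le\frac{72LF_0}{T}+\frac{2220\,pC_1^2\kappa^2q^4}{n}.
$$
*With exact gradients, the second term is absent.*

For fixed $M,\tau,C_1,C_2,F_0$, accuracy $\varepsilon$ therefore takes $O(\varepsilon^{-1}\log^2H)$ iterations and $\widetilde O(p\,\varepsilon^{-2}\log^4H)$ episodes. The tilde hides powers of $\log(p\kappa/\varepsilon)$.

**Theorem 5.3 (Condition (D) cannot be removed).** *Suppose $\mathcal N$ violates (D). For every sufficiently large $H$, there is a family of $\mathcal N$-MDP instances of (1), differing only in their rewards, with*
$$
p\le\log_2H,\qquad C_1=2,\qquad C_2=1,\qquad F_0=2.
$$
*Any algorithm that achieves $\mathbb E\,G(\widehat\theta)\le1$ on all of them needs a budget of at least $H^{1/13}$ episodes. This holds even if it knows the transitions, chooses actions arbitrarily and has unlimited computation.*

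Combining these results with Theorem 4.3 gives the characterization.

**Corollary 5.4 (Characterization).** *For any noise model, the following are equivalent.*

1. *Condition (D) holds.*
2. *$\kappa_{\mathcal N}(H)=O(\log H)$.*
3. *$\kappa_{\mathcal N}(H)=o(\sqrt H)$.*
4. *Some algorithm reaches $\mathbb E\,G\le\varepsilon$ on all $\mathcal N$-MDP instances satisfying Assumption 3.5 in $\operatorname{poly}(p,C_1,C_2,F_0,1/\varepsilon,\log H)$ episodes.*

## 6 From Relative Residual to Policy Performance

The policy component of the KKT residual is weighted by the multiplier, so its conversion to performance in [1] needs occupancy coverage. A pointwise Bellman residual needs no coverage, but the classical bound requires it to be uniformly small. We show that it only has to be small relative to the local value fluctuation. For bounded $V$, define
$$
\mathcal R_V(s,a)=r(s,a)+\gamma PV(s,a)-V(s),\qquad
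\Gamma_V(s,a)=\gamma\int|V(s')-PV(s,a)|\,P(ds'\mid s,a).
$$

**Theorem 6.1 (Relative residual certificate).** *Under Assumption 3.4, suppose that $\mathcal R_V\le\varepsilon(1+\Gamma_V)$ everywhere, and that $\mathcal R_V\ge-\varepsilon(1+\Gamma_V)$ wherever $\pi(a\mid s)>0$. Then, for every initial law,*
$$
\sup_{\pi'}J(\pi')-J(\pi)\le13\kappa\varepsilon.
$$

The classical bound under these hypotheses is $2\varepsilon\sup(1+\Gamma_V)$, which can be of order $\varepsilon H$.

## 7 Extensions to Other Formulations

### 7.1 Time-Varying Dynamics and Policies

Let $H$ be an integer, and allow both the policy and the assignment of laws from $\mathcal N$ to change at every step. The multipliers are now the laws of the states $s_t$. Define $\kappa^{\rm tv}_{\mathcal N}(H)$ as before, using the law of $s_H$ and taking the supremum in $\Delta$ over time as well. Put
$$
M_0=\min_{0<\delta<1}M_{\mathcal N}(\delta).
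$$
This is the number of messages that can be sent with arbitrarily small error. It is finite exactly under (D).

**Theorem 7.1 (Time-varying classification).** *If $M_0=1$, then $\kappa^{\rm tv}_{\mathcal N}$ is bounded. If $M_0=\infty$, it is $\Theta(\sqrt H)$. If $2\le M_0<\infty$, there are $c,C>0$ such that, for all large $H$,*
$$
c(\log H)^{M_0-2}\le\kappa^{\rm tv}_{\mathcal N}(H)\le C(\log H)^{M_0-1}.
$$
*For each such $M_0$, each of the two exponents is attained by some noise model.*

### 7.2 Invariant Laws

**Corollary 7.2 (Logarithmic dependence on mixing).** *Let a Markov kernel $P$ satisfy the code bound of Assumption 3.4. Let $\nu$ be its invariant law, with $\sup_s\|P^{t_{\rm mix}}(s,\cdot)-\nu\|_1\le1/2$. If a Markov kernel $\widetilde P$ satisfies $|\widetilde P-P|\le\varepsilon P$ with $0<\varepsilon<1$, each of its invariant laws obeys*
$$
\|\widetilde\nu-\nu\|_1\le58M\sqrt\tau\,\varepsilon\log(e+t_{\rm mix}/\varepsilon).
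$$

## 8 Conclusion

Doeblin's condition separates logarithmic from polynomial horizon dependence, both for multiplier stability and for finding KKT points. The characterization concerns the worst case over a noise model, so an individual MDP may be stable without (D). The code size can be exponential in the state dimension, and each episode still has mean length $H$. We make no claim about the unmodified ADMM iteration of [1]. Finding a policy that meets the certificate of Theorem 6.1 in polylogarithmically many iterations is left open.

## A Proof Map and Two Reusable Lemmas

**Dependency map.** Appendix B proves the variation bound and multiplier control. Appendix C gives the matching constructions. Appendix D proves both KKT theorems. Appendix E derives the certificate and the invariant-law bound from Corollary 4.2(c). Appendix F treats time-varying dynamics and uses only the lemmas below.

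The *overlap* of two laws is the mass of their minimum.

**Lemma A.1 (Mixtures and overlap).** *Taking finite mixtures does not change the code size. If $M_{\mathcal N}(\delta)\le M$, then among any $M+1$ such mixtures, two have overlap greater than $\delta/M$.*

*Proof.* If a mixture gives a set mass at least $1-\delta$, so does one of its components. For the second claim, take densities of $Q_1,\dots,Q_{M+1}$ with respect to their sum. Let $B_i$ be the set on which the $i$th density is largest, breaking ties by index. Then $Q_i(B_i^c)$ is at most the sum of the overlaps of $Q_i$ with the others. If all overlaps were at most $\delta/M$, this would be a code of size $M+1$. ∎

*Proof of Lemma 3.3.* Under (D), every set with $Q(B)\ge1-\epsilon_0/2$ has $\nu(B)>\epsilon_0$. Hence $M_{\mathcal N}(\epsilon_0/2)\le1/\epsilon_0$.

Conversely, let $M=M_{\mathcal N}(\delta)<\infty$. Choose a maximal family in $\mathcal N$ with pairwise overlaps at most $\delta/M$. It has at most $M$ members. Let $\nu$ be their average, and put $\epsilon_0=\delta/(M(M+1))$. Every $Q\in\mathcal N$ overlaps some member $Q_i$ by more than $\delta/M$. If $\nu(B)\le\epsilon_0$, then
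$$
Q(B^c)\ge\delta/M-Q_i(B)\ge\delta/M-M\epsilon_0=\epsilon_0.\qquad∎
$$

**Lemma A.2 (Simulation).** *Suppose $M_{\mathcal N}(\delta)\ge N$ for all $\delta>0$. For every deterministic MDP on $N$ states, possibly time-varying, and every $\delta>0$, there are an $\mathcal N$-MDP and a decoding of its states under which each transition is correct with conditional probability at least $1-\delta$. Lift policies and rewards through the decoding. At fixed $H$, as $\delta\to0$, returns converge to those of the deterministic MDP. Under Assumption 3.5, gradients converge uniformly in $\theta$.*

*Proof.* Take a code $(Q_i,B_i)_{i\le N}$. Decode $B_i$ as $i$ and all remaining points as $1$. Start in the set of the initial state, and implement a move to $j$ by drawing from $Q_j$. The laws of the first $t$ decoded steps differ from the ideal laws by at most $2t\delta$ in norm. The time-$t$ terms of $J$ and $\nabla J$ are expectations of functions bounded by $1$ and $(t+1)C_1$. Sum with weights $(1-\gamma)\gamma^t$. ∎

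**Role.** Lemma A.2 transfers finite deterministic constructions to every noise model that violates (D).

## B Value Levels, Variation, and Multiplier Control

Write $P=P_\pi$, $V=V_f$, $g=\sum_a\pi f$ and $d=d_\mu^\pi$. By scaling, assume $\|f\|_\pi\le1$. Then $|V|\le H$ and $d(|g|)\le1$. We have
$$
\gamma dP\le d,\qquad V-y_j=\sum_{t<j}\gamma^tP^tg.
$$
Consequently,
$$
d(|V-y_j|)\le j,\qquad d(|y_1-y_m|)\le m.\tag{2}
$$

**Lemma B.1 (Value levels).** *There is a nonempty set $X\subset[-H,H]$ of at most $M$ points such that every state $s$ has some $x\in X$ with*
$$
\mathbb P_s(Y_m\le x)\ge\delta/4,\qquad \mathbb P_s(Y_m\ge x)\ge\delta/4.
$$

*Proof.* If $\gamma^m<1/2$, take $X=\{0\}$. Otherwise let $Z=V(s_m)$, and let $I_s$ be the closed interval with endpoints
$$
\inf\{x:\mathbb P_s(Z\le x)\ge\delta/2\},\qquad \sup\{x:\mathbb P_s(Z\ge x)\ge\delta/2\}.
$$
Then $\mathbb P_s(Z\in I_s)\ge1-\delta$. Disjoint intervals have disjoint preimages under $V$, so no $M+1$ of these intervals are pairwise disjoint.

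In a finite subfamily, repeatedly select the smallest right endpoint and discard all intervals containing it. The intervals supplying these endpoints are disjoint. Hence $M$ points meet the whole subfamily. By compactness of $[-H,H]^M$, one set of at most $M$ points meets every $I_s$.

For $x\in I_s$, both $\{Z\le x\}$ and $\{Z\ge x\}$ have probability at least $\delta/2$. Multiply by $\gamma^m\ge1/2$. ∎

**Lemma B.2 (Telescoping Jensen gaps).** *Let $\Psi\ge0$ be convex and differentiable on $[-H,H]$, with $\Psi(0)=0$ and $|\Psi'|\le\Lambda$. Put $D(v,u)=\Psi(v)-\Psi(u)-\Psi'(u)(v-u)$. Then*
$$
\int\mathbb E_sD(Y_j,y_j(s))\,d(ds)\le j\Lambda.
$$

*Proof.* The left side equals $\gamma^jdP^j(\Psi(V))-d(\Psi(y_j))$. Since $\Psi\ge0$ and $\gamma^jdP^j\le d$, this is at most $d(\Psi(V)-\Psi(y_j))$. Apply (2). ∎

*Proof of Theorem 4.1.*

**Part (a): the potential.** Define
$$
\omega(v)=\tau+\operatorname{dist}(v,X),\qquad \Psi''=1/\omega,\qquad \Psi(0)=\Psi'(0)=0.
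$$
On $[-H,H]$,
$$
|\Psi'|\le\sum_{x\in X}\int_{-H}^H\frac{dv}{\tau+|v-x|}\le\Lambda:=2M\log(e+H/\tau).
$$
Since $\omega$ is $1$-Lipschitz, Taylor's formula gives
$$
D(v,u)\ge\frac{(v-u)^2}{2(\omega(u)+|v-u|)}.\tag{3}
$$

**Part (b): concentration near the levels.** Put $a(s)=\operatorname{dist}(y_m(s),X)$. By Lemma B.1, $|Y_m-y_m(s)|\ge a(s)$ with probability at least $\delta/4$. The right side of (3) increases with $|v-u|$, so
$$
\mathbb E_sD(Y_m,y_m)\ge\frac\delta8\,\frac{a^2}{\tau+2a}\ge\frac\delta{16}\left(a-\frac\tau2\right).
$$
Lemma B.2 with $j=m$ gives $d(a)\le16\tau\Lambda+\tau/2$. Using (2), $m\le\tau$ and $\Lambda\ge2$,
$$
d(\omega(y_1))\le\tau+d(a)+m\le18\tau\Lambda.
$$

**Part (c): one-step variation.** Let $\Xi=d(\sigma_f)$. Cauchy–Schwarz, (3) and Lemma B.2 with $j=1$ give
$$
\Xi^2\le2\Lambda\big(d(\omega(y_1))+\Xi\big)\le36\tau\Lambda^2+2\Lambda\Xi.
$$
Thus $\Xi\le8\sqrt\tau\Lambda\le\kappa-2$. Moreover,
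$$
A_f(s,a)=f(s,a)-g(s)+\mathbb E_s[Y_1-y_1(s)\mid a_0=a].
$$
Hence $\mathbb E_{d,\pi}|A_f|\le2+\Xi\le\kappa$. Take the supremum over $\mu$.

**Part (d): the universal bound.** Lemma B.2 with $\Psi(v)=v^2$ gives $\Xi^2\le2H$. Finally, $2+\sqrt{2H}\le4\sqrt H$. ∎

**Role.** The same norm appears on both sides of Theorem 4.1, so the estimate can be iterated.

*Proof of Corollary 4.2.* (a) Let $h=\log(\pi'/\pi)$ and $\pi_t\propto\pi e^{th}$. For a state function $|f|\le1$, the policy-gradient formula gives
$$
\left|\frac{d}{dt}d^{\pi_t}(f)\right|=\left|\mathbb E_{d^{\pi_t},\pi_t}[hA_f^{\pi_t}]\right|\le\kappa\,\Delta(\pi,\pi').
$$
Integrate over $[0,1]$ and take the supremum over $f$.

(b) Put $\pi_t=\pi(1+th)$ and $\mathcal Df=\sum_a\pi hA_f$. Then $\|\mathcal Df\|_\pi\le\kappa\|f\|_\pi$. Writing $J_f$ for the normalized return of $f$, the performance-difference identity reads
$$
J_f(\pi_t)=J_f(\pi)+tJ_{\mathcal Df}(\pi_t).
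$$
Iterate this identity. Every state function $g$ satisfies $\|g\|_\infty\le H\|g\|_\pi$, so the remainder after $j$ steps is at most $H(\kappa|t|)^j\to0$. The coefficients are $a_j=J_{\mathcal D^jr}(\pi)$.

(c) For a state function $g$, put $\mathcal Dg=\gamma(\widetilde P_\pi-P_\pi)V_g$. The difference of kernels annihilates constants. Subtracting $y_1(s)$ from $V_g$ therefore gives $|\mathcal Dg|\le\varepsilon\sigma_g$. The resolvent identity gives $\widetilde d(g)=d(g)+\widetilde d(\mathcal Dg)$. If $\kappa\varepsilon\le2/3$, iteration yields
$$
\|\widetilde d-d\|_1\le\frac{\kappa\varepsilon}{1-\kappa\varepsilon}\le3\kappa\varepsilon.
$$
Otherwise the trivial bound $2$ suffices. ∎

## C Matching Constructions

Fix integers $k,n\ge1$ and $\beta\in[0,1)$. The states $(i,0)$, $|i|\le k$, are *hubs*. The hubs $(\pm k,0)$ are absorbing and pay $\pm1$. All other rewards are zero.

Consider a state $(i,x)$ with $|i|<k$ and $|x|<n$. Action $a\in\{\pm1\}$ causes a *return* to $(i,0)$ with probability $\beta$. Otherwise it moves to $(i,x+a)$, where $(i,\pm n)$ means $(i\pm1,0)$. Start at $(0,0)$ and use
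$$
\pi_t(a)=\frac{e^{at}}{2\cosh t},\qquad \Delta(\pi_t,\pi_0)=|t|(1+o(1)).
$$

A passage between hubs consists of attempts ending in returns, followed by one successful attempt. Reflecting the successful attempt preserves the duration. Hence the discounted weights of upward and downward passages have ratio $e^{2nt}$. Reflecting the sequence of hubs shows that the two absorbing states have occupancy ratio $e^{2nkt}$. With $T_*$ the absorption time,
$$
J(\pi_t)=\mathbb E_t[\gamma^{T_*}]\tanh(nkt),\qquad
\frac{dJ}{dt}\Big|_{t=0}\ge nk\left(1-\frac{\mathbb E_0T_*}{H}\right).\tag{4}
$$
The sensitivity is therefore at least $nk/2$ whenever $\mathbb E_0T_*\le H/2$.

For $\beta>0$, define $\alpha>0$ by $\cosh\alpha=1/(1-\beta)$. At $t=0$, an attempt at position $x$ succeeds with probability $\cosh(\alpha x)/\cosh(\alpha n)$, since this solves its recursion and boundary conditions. An attemp's mean duration is at most $1/\beta$, and the mean number of passages is $k^2$. Wald's identity gives
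$$
\mathbb E_0T_*\le k^2e^{n\alpha}/\beta.\tag{5}
$$

*Proof of Theorem 4.3.* The upper bounds follow from Lemmas 3.3 and A.1 and the proof of Corollary 4.2(a), using either bound of Theorem 4.1.

If (D) fails, take $\beta=0$, $k=1$ and $n=\lfloor\sqrt{H/2}\rfloor$. This MDP is deterministic, and $\mathbb E_0T_*=n^2$. Its sensitivity is at least $n/2\ge\sqrt H/6$. Apply Lemma A.2 at fixed $t$, then let $t\to0$. ∎

*Proof of Proposition 4.4.* Take $k=\lfloor(M-1)/2\rfloor\ge M/4$ and $\beta=2\delta$. On $\{-k,\dots,k\}\times\mathbb Z$, let $\mathcal N$ consist of all laws that put mass $\beta$ on a hub and the remaining mass on one arbitrary point. Every decoding set at error $\delta$ contains a hub, so $M_{\mathcal N}(\delta)\le M$.

Since $\alpha^2/2\le\beta/(1-\beta)\le4\delta$, we have $\alpha\le\sqrt{8\delta}$. Choose
$$
n=\left\lfloor\frac{\log(\delta H/k^2)}{\sqrt{8\delta}}\right\rfloor.
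$$
By (5), $\mathbb E_0T_*\le H/2$. Also $\delta H/k^2\ge4\sqrt{\delta H}$, so $n\ge\log(e+\delta H)/(4\sqrt{8\delta})$. Now (4) gives the first claim.

For the second, take $k=1$, $n\ge2$ and $\beta=1-1/n$. All rows are dominated by the measure with mass $1$ at each hub and $1/n$ at each of the other $2n-2$ states. Its total mass is at most $5$. By (5), $\mathbb E_0T_*\le2(2n)^n$, which permits $n=\Omega(\log H/\log\log H)$. ∎

**Role.** In the first construction, the factors $M$, $\delta^{-1/2}$ and $\log(\delta H)$ occur together in one MDP.

## D KKT Complexity

### D.1 Upper bound

*Proof of Lemma 5.1.* The first two derivatives of a $t$-step trajectory likelihood, divided by that likelihood, are bounded polynomially in $t$. Thus $J$ is $C^2$ by dominated convergence.

Along a unit direction $v$, let $h$ and $h'$ be the first two derivatives of the log-policy. Put $g_t=\sum_a\pi_{\theta+tv}A_r^{\pi_\theta}$. Then $g_0=0$ and
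$$
J(\theta+tv)-J(\theta)=d^{\pi_{\theta+tv}}(g_t).
$$
Differentiating twice at zero gives
$$
v^\top\nabla^2J(\theta)v=\mathbb E[(h^2+h')A_r]+2\,\mathbb E[hA_{\dot g_0}].
$$
Since $\|\dot g_0\|_\pi\le C_1\kappa$, its absolute value is at most $(C_1^2+C_2)\kappa+2C_1^2\kappa^2\le L$. ∎

*Proof of Theorem 5.2.*

**Part (a): estimation.** Legendre orthogonality gives $\mathbb E[W(\xi)\varphi(\xi)]=\varphi'(0)$ for every polynomial $\varphi$ of degree less than $q$. Bernstein's inequality gives $|\mathsf L_j'(0)|\le j$, so $\mathbb EW^2\le q^4$. By Corollary 4.2(b),
$$
\left|\mathbb E[W(\xi)R\mid u]-\frac{\mathbb E_{d,\pi}[h_uA_r]}{2\kappa}\right|\le q^22^{1-q}.
$$
Rotational invariance gives $\mathbb E_u[u\|z\|\operatorname{sign}\langle u,z\rangle]=c_0z$. The centering in $h_u$ has no effect, because advantages have conditional mean zero. Therefore
$$
\mathbb E_u\big[u\,\mathbb E_{d,\pi}[h_uA_r]\big]=\frac{c_0}{2C_1}\nabla J.
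$$
One sample has bias at most $8\kappa C_1q^22^{-q}$ and second moment at most $26p\kappa^2C_1^2q^4$. With $e_k=\widehat g_k-\nabla J(\theta^k)$, the choice of $q$ gives
$$
\mathbb E\|e_k\|^2\le30p\kappa^2C_1^2q^4/n.
$$

**Part (b): descent.** Put $F=\psi-J$ and $v_k=\theta^{k+1}-\theta^k$. Comparison with $\theta^k$, smoothness and Young's inequality give
$$
F(\theta^{k+1})\le F(\theta^k)-\tfrac L4\|v_k\|^2+\|e_k\|^2/L.
$$
Fermat's rule gives $\widehat g_k-2Lv_k\in\partial\psi(\theta^{k+1})$. Hence
$$
G(\theta^{k+1})\le(3L\|v_k\|+\|e_k\|)^2\le72L\big(F(\theta^k)-F(\theta^{k+1})\big)+74\|e_k\|^2.
$$
Average over $k$ and use Part (a). ∎

### D.2 Lower bound

*Proof of Theorem 5.3.* Let $k=\lfloor(\log_2H)/12\rfloor$ and $p=2k$.

**Part (a): a hidden path.** Let $c_1=0,c_2,\dots,c_{2^k}$ be a Gray code on $\{0,1\}^k$. Put $b_0=0$, and draw $b_1,\dots,b_{2^k}$ independently and uniformly from $\{0,1\}^k$. In stage $t$, a path in $\{0,1\}^p$ moves from $(c_t,b_{t-1})$ to $(c_t,b_t)$ by correcting coordinates in order. It then advances the Gray code.

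This path is simple. Define $f(x)$ to be the position of $x$ on it, counted from $0$. Off the path, let $f(x)$ be minus the Hamming weight of $x$. Then $|f|\le2^p$, neighbors have distinct integer values, and the endpoint is the only local maximum.

Consider an algorithm making $Q<2^k$ queries to $f$, counting its output as the last query. Compare with an oracle that answers query $j$ as if the path stopped after stage $j$. Under that oracle, query $j$ is independent of $b_j,b_{j+1},\dots$. The two oracles differ only if the query hits the path in a stage $t>j$. The query's first block determines $t$, and that stage consists of at most $k+1$ points whose second blocks are uniform and independent of the query. The endpoint is therefore found with probability at most
$$
Q(k+1)2^{-k}.\tag{6}
$$

**Part (b): a deterministic MDP.** Let $N=2^{5p}+1$. The MDP reads $p$ blocks of $N$ actions in $\{\pm1\}$ and records the majority bit $x_i$ of block $i$. It then enters an absorbing state with reward $2^{-p}f(x)$. All earlier rewards are zero.

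During block $i$, set $\pi_\theta(a)=e^{a\theta_i}/(2\cosh\theta_i)$. At absorbing states, use the uniform policy. Thus $C_1=2$ and $C_2=1$ are valid. If $\bar f$ is the multilinear extension and $\varphi(t)$ is the probability of a positive majority at parameter $t$, then
$$
J(\theta)=\gamma^{pN}2^{-p}\bar f(\varphi(\theta_1),\dots,\varphi(\theta_p)).
$$
For large $H$, we have $pN\le H/2$ and hence $\gamma^{pN}\ge1/2$.

Differentiating the binomial tail gives $\varphi'(t)\propto\cosh^{-(N+1)}t$. This is a symmetric log-concave density, so its hazard rate increases. Also, for a sum $S_N$ of fair signs, $2\varphi'(0)=\mathbb E|S_N|\ge\sqrt{N/3}$. Therefore
$$
\varphi'\ge\sqrt{N/3}\,\min(\varphi,1-\varphi).
$$

**Part (c): the regularizer.** Put $\zeta=2^{-p}/(8p)$, and choose $\vartheta$ with $\varphi(\vartheta)=1-\zeta$. Let $\psi$ be the indicator of the union of the edges of $[-\vartheta,\vartheta]^p$, and start at a vertex.

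On an edge in direction $i$, the derivative $\partial_i\bar f$ differs from the integer increment of $f$ along that edge by at most $4p\zeta2^p=1/2$. Thus $\partial_iJ$ has the sign of this increment, and
$$
|\partial_iJ|\ge\tfrac14\,2^{-p}\zeta\sqrt{N/3}\ge3
$$
for large $H$.

In the interior of this edge, the limiting normal cone is $\{v:v_i=0\}$. At a vertex, it is the union of these $p$ hyperplanes and the outward orthant. Consequently $\sqrt G\ge3$ except at the vertex representing the path's endpoint. Outside the edges, $G=\infty$.

**Part (d): transfer to $\mathcal N$.** Use Lemma A.2 with an error so small that two conditions hold. Gradients change by at most $1$, and the probability of any decoding error in $H^{1/13}$ episodes is at most $1/4$. Then $G\ge4$ away from the endpoint. An algorithm with $\mathbb EG\le1$ must therefore output the endpoint with probability at least $3/4$.

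Transitions do not depend on $f$, and an error-free episode reveals at most one value of $f$. With at most $H^{1/13}$ episodes, (6) bounds the success probability by
$$
\tfrac14+(H^{1/13}+1)(k+1)2^{-k}<\tfrac34
$$
for large $H$. ∎

**Role.** This shows that the polynomial horizon dependence without (D) belongs to the problem and not to a particular method.

## E Policy Performance and Invariant Laws

*Proof of Theorem 6.1.* We may assume $\varepsilon\le1/2$. For each $(s,a)$, let $\chi$ be $\operatorname{sign}(V-PV(s,a))$ minus its mean under $P(\cdot\mid s,a)$. The kernels $P^\pm=(1\pm\varepsilon\chi)P$ are Markov and satisfy
$$
|P^\pm-P|\le2\varepsilon P,\qquad \gamma P^\pm V=\gamma PV\pm\varepsilon\Gamma_V.
$$
Thus $r+\gamma P^-V-V\le\varepsilon$ everywhere, and $r+\gamma P^+V-V\ge-\varepsilon$ on the support of $\pi$. Integrating against the respective occupancies gives
$$
J^-(\pi')\le(1-\gamma)\mu(V)+\varepsilon\le J^+(\pi)+2\varepsilon.
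$$
By Corollary 4.2(c), each perturbed return is within $6\kappa\varepsilon$ of the true return. ∎

*Proof of Corollary 7.2.* Take $\mu=\widetilde\nu$ and $H=t_{\rm mix}/\varepsilon$. Then $\widetilde d=\widetilde\nu$. Since $\|\mu P^t-\nu\|_1\le2\cdot2^{-\lfloor t/t_{\rm mix}\rfloor}$, we have $\|d-\nu\|_1\le4\varepsilon$. Add the bound of Corollary 4.2(c). ∎

## F Time-Varying Dynamics

For $F:\{\pm1\}^n\to[-1,1]$, put $I(F)=\sum_i|\mathbb E[x_iF(x)]|$ under fair bits. A *width-$w$ program* reads the bits in order through deterministic layer maps. It has one initial vertex, at most $w$ vertices before each bit, and arbitrary outputs in $[-1,1]$.

**Lemma F.1 (Coin bound, after [18,19]).** *Let $w,n\ge2$ and $b=1+\lceil2\log_2n\rceil$. Every width-$w$ program of length at most $n$ has $I(F)\le4b^{w-2}$.*

*Proof.* Give each vertex its expected output as its value. Relabel its outgoing edges so that the $+$ edge leads to the larger value. This preserves all values and vertex probabilities, and it cannot decrease $I$. The last bit contributes at most $1$.

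For $w=2$, let $R_i$ be the range of the values before bit $i$. These ranges are nondecreasing. If a nonfinal bit $i$ contributes, some vertex has the midpoint value of the next layer, so $R_i\le R_{i+1}/2$. Its contribution is at most $R_{i+1}/2\le R_{i+1}-R_i$. Hence $I\le3$.

For $w\ge3$, call a nonfinal bit *active* if it contributes. One of its two layer maps has image size at most $w-1$. Otherwise both maps are bijections, and summing the edgewise value inequalities forces equality at every vertex.

Partition the active bits into $b$ classes by their rank modulo $b$. For one class, fix all other bits at random. Between consecutive free bits lie $b-1$ fixed active bits. Each independently reduces the reachable set to at most $w-1$ vertices with probability at least $1/2$. The restricted program therefore has width $w-1$, except with probability $n2^{1-b}$.

Each coefficient in the class is the mean of its restricted coefficients. Writing $I_w$ for the worst case and summing over classes gives
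$$
I_w\le bI_{w-1}+n^22^{1-b}+1\le bI_{w-1}+2.
$$
Since $b\ge3$, we have $I_w+1\le b(I_{w-1}+1)$. ∎

*Proof of Theorem 7.1.*

**Part (a): reduction to bits.** Along the exponential interpolation between two policies, write the centered scores as $2\Delta h_t$, with $|h_t|\le1$. At any point of the interpolation, and for a terminal function $|f|\le1$, define
$$
P_t^\pm=\sum_a\pi_t(1\pm h_t)P_t,\qquad F(x)=\mu P_0^{x_0}\cdots P_{H-1}^{x_{H-1}}f.
$$
The derivative of $\mathbb Ef(s_H)$ is $2\Delta\sum_t\mathbb E[x_tF(x)]$. It suffices to bound $I(F)$.

Bessel's inequality always gives $I(F)\le\sqrt H$. If $M_0=1$, Lemma A.1 makes every kernel a strict contraction in total variation, with a common factor. The coefficients then decay geometrically with $H-t$, so their sum is bounded.

**Part (b): coalescence.** Suppose $2\le M=M_0=M_{\mathcal N}(\delta)<\infty$. Put
$$
\ell=\left\lceil\frac M\delta\log(MH^2)\right\rceil,\qquad B=1+M\ell.
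$$
Fix a residue class $\mathcal T$ of times modulo $B$. We construct a random program from particles, starting with one particle drawn from $\mu$.

At a time in $\mathcal T$, give each particle two children, drawn from $P_t^+$ and $P_t^-$. At other times, move each particle by $(P_t^++P_t^-)/2$. At such a time, if there are more than $M$ particles, Lemma A.1 supplies two whose next laws overlap by more than $\delta/M$. Couple the first such pair maximally, move the others independently, and merge coincident particles. These couplings can be chosen measurably on a standard Borel space.

The construction does not depend on the bits $x_{\mathcal T}$. For each fixed choice of those bits, the selected lineage has the correct transition laws. The mean output of the random program is therefore $\mathbb E[F\mid x_{\mathcal T}]$.

If at most $M$ particles precede a branching, at most $2M$ follow it. Divide the time before the next branching into $M$ blocks of length $\ell$. A block that starts with more than $M$ particles has no merger with probability at most $1/(MH^2)$. Hence the program has width $M$, except with probability $1/H$. Lemma F.1, summed over residue classes, gives
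$$
I(F)\le4B\big(1+\lceil2\log_2H\rceil\big)^{M-2}+1=O\big((\log H)^{M-1}\big).
$$

**Part (c): lower bounds.** By Lemma A.2, it suffices to construct Boolean programs of width at most $M_0$ and use the biased policy of Appendix C. For $M_0=\infty$, majority has derivative $\Omega(\sqrt H)$. For $M_0=2$, a single bit gives a constant.

For width $w\ge3$, begin with the AND of $b$ bits. It has width $2$, and the logarithmic derivative of its acceptance probability is $b$. Given a program with acceptance probability $a\in[e^{-4b},1/2]$ at zero bias, take the NOR of $\lceil b/a\rceil$ copies on disjoint bits. Running the copies in sequence needs one extra state, which records failure. The new acceptance probability again lies in $[e^{-4b},1/2]$, and the absolute logarithmic derivative grows by a factor of at least $b$.

Do this $w-3$ times, then take a final NOR of $\lceil1/a\rceil$ copies. The result has width $w$, acceptance probability at least $e^{-3}$, and absolute derivative at least $e^{-3}b^{w-2}$. Its length is at most $e^{5bw}$. Choose $b=\lfloor(\log H)/(5w)\rfloor$ and hold the output until time $H$.

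**Part (d): both exponents occur.** For the point masses on an $M_0$-element space, sample both successors of every state in advance. This produces a random width-$M_0$ program, so Lemma F.1 gives the exponent $M_0-2$.

Now add a point $\star$ and the law that is uniform on $\{1,\star\}$. The code size remains $M_0$ for errors below $1/2$. Use Part (c) with $w=M_0+1$. Let $\star$ represent the surviving state of each bottom AND, and let $1$ represent its starting and failed states. The leak changes the first acceptance probability to $2^{1-2b}$ and leaves its logarithmic derivative unchanged. The same recursion gives the exponent $M_0-1$. ∎

**Role.** When the dynamics change with time, coalescence takes the place of the fixed value levels of Appendix B.
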